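# Design or Watch: Learning Coalition Structures from Random Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Coalition Structure Learning (CSL), a platform recovers a hidden partition of $n$ agents into coalitions by seeing who deviates in a sequence of games. Known algorithms design every game. We ask what is lost when the platform designs nothing and only watches randomly drawn games.

Statistically, only a constant factor is lost: $O(\log n)$ random normal-form games identify any coalition structure, and so do $O(\log n)$ games from a broad class of other distributions. Computationally, the loss appears to be exponential. For random additive games we give a polynomial-time algorithm that uses $O(\sqrt{n\log n})$ rounds, and we prove that low-degree polynomials need $n^{1/2-o(1)}$ rounds. When agents' own payoffs are private, we derive a similar gap for all polynomial-time algorithms from the hypergraph planted clique conjecture. For additive games, both upper bounds extend to approximate recovery against agents who know the algorithm, and we determine how much profit they must give up to hide.

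## 1 Introduction

A regulator who suspects collusion usually has records of markets that have already taken place. It can estimate how each firm's decision affected the others, and it can see what each firm did. It can rarely make the firms play games of its own invention.

The theory of coalition structure learning assumes exactly that power. Xu, Ling and Fang [1] let a platform design games and ask whether a specified profile is an equilibrium. Xu, Feng and Fang [2] let it see which agents deviate, and showed that $\Theta(\log n)$ rounds are then necessary and sufficient. To move toward practice, both papers restrict the format of the games, but the platform still chooses each game adaptively.

This paper removes design altogether. In *passive CSL*, nature draws the games, and the platform sees the payoffs and the deviation bits. We find that random games carry essentially as much information as optimally designed ones. What design provides is a way to decode that information quickly.

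### 1.1 Our Results

| Setting | Lower bound | Rounds | Section |
|---|---|---|---|
| Designed games, polynomial time | $\log_2 n-O(\log\log n)$ | $\log_2 n+2$ | [2] |
| Random games, unlimited time | $\log_2 n-O(\log\log n)$ | $O(\log n)$ | 3 |
| Random additive games, polynomial time | $\sqrt n/(4D)^{14}$ for degree $D$ | $O(\sqrt{n\log n})$ | 4 |

*Table 1: Summary of results for exact recovery.*

**Design is statistically unnecessary.** One theorem gives exact recovery in $O(\log n)$ rounds for uniformly random normal-form games, random additive games, and random perturbations of arbitrary games of bounded influence.

**Design matters computationally.** In random additive games, a coalition of size $s$ can be found in polynomial time from $\tilde O(\min(s,n/s))$ rounds. We prove a low-degree lower bound that matches this up to logarithmic factors at every $s$. The hardest coalitions have size about $\sqrt n$.

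This lower bound is unconditional, but it covers only a restricted class of algorithms. Appendix A gives a conditional bound against all polynomial-time algorithms when own payoffs are private.

**Strategic agents.** We also allow arbitrary behavior, chosen with knowledge of the algorithm and of all the games. If the agents keep a $1-\delta$ fraction of their optimal gain, the same numbers of rounds place all but $O(\delta n)$ of them correctly, for fixed $\delta$. Making an unrelated structure explain the play equally well costs them a $1-1/\sqrt2\approx29\%$ fraction of the gain, and this constant is sharp. This addresses, for additive games, the questions on strategic and boundedly rational agents raised in [2].

Appendix B also closes the gap that [2] left for designed auctions.

### 1.2 Related Work

The closest works are [1, 2]. Passive tests for collusion [3, 4] ask whether collusion is present, and do not give the number of rounds needed to recover a whole partition. Cohen [5] learns from offline data which coalitions would be stable, which is a different goal.

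In an additive game, each agent's bit is a one-bit measurement of its coalition. Applying one-bit compressed sensing [6] to each agent separately takes about $s\log n$ rounds. Our gains come from decoding the agents jointly. Thresholds of the same shape arise in submatrix localization [7]. Section 4.1 uses McSherry's projection method [8], and Section 5 adapts the Gaussian width argument of [6].

Our lower bound follows the cumulant approach of Schramm and Wein [9], which Even, Giraud and Verzelen [10] extended to balanced partitions. Those bounds use independent noise added to a signal, whereas our oracle is noiseless. We replace the noise by a reverse Poincaré inequality, and we handle the dependence in the partition with the Schwarz lemma.

## 2 Notations and Preliminaries

The agents are $N=\{1,\dots,n\}$, the hidden partition is $\mathcal S^*$, and $[j]$ is the coalition of $j$. For nonempty $A\subseteq N$, let $v_A=\mathbf 1_A/\sqrt{|A|}$. We write $\Phi$ for the standard normal distribution function, $\lambda=\sqrt{2/\pi}$, and $C$ for a sufficiently large absolute constant.

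**Behavior model and oracle.** Each agent has its specified action and one alternative. We identify a profile with the set $F$ of agents who switch. The joint best response of a set $A$ is
$$R_A=\arg\max_{F\subseteq A}\sum_{i\in A}u_i(F).$$
As in [2], the platform sees who deviates. That is, it sees $\mathcal O(\mathcal S^*)=\bigcup_{S\in\mathcal S^*}R_S$.

**Passive CSL.** The platform receives $T$ independent games from a fixed distribution, together with their observations.

**Definition 2.1.** A **Gaussian game** has utilities
$$u_i(F)=b_i(F)+\sum_{\varnothing\ne I\subseteq F}\varphi(I,F)\,g_{i,I}.$$
The coefficients $\varphi$ are fixed. The functions $b_1,\dots,b_n$ are independent and may be deterministic. The $g_{i,I}$ are independent standard normals, independent of $b$. We require each $R_A$ to be unique almost surely.

The game is **$\gamma$-diverse** if, for every $A$, resampling $g$ while keeping $b$ leaves $R_A$ unchanged with probability at most $e^{-\gamma|A|}$.

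**Lemma 2.1.** *The following Gaussian games are $\gamma$-diverse.*

1. ***Random additive games***, *where $u_i(F)=\sum_{j\in F}W_{ij}$ with independent standard normal $W_{ij}$, for $\gamma=\ln2$.*
2. ***Random normal-form games***, *where all payoffs $u_i(F)$ are independent standard normals, for $\gamma=\ln(3/2)$.*
3. ***Smoothed games***, *the sum of a random additive game and any fixed game in which one switch changes the total payoff of each set $A$ by at most $K\sqrt{|A|}$, for $\gamma=\Phi(-K)$.*

*Proof.* In (1), $R_A$ is a uniformly random subset of $A$.

In (2), put the payoffs $u_i(\varnothing)$ into $b$, and let $m=2^{|A|}-1$. Both responses are empty with probability $1/(2m+1)$. Both are nonempty with probability $1-\frac2{m+1}+\frac1{2m+1}$, and they are then independent and uniform among the $m$ nonempty subsets. So they agree with probability $\frac{3m+1}{(m+1)(2m+1)}\le(2/3)^{|A|}$.

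In (3), an agent $j\in A$ must switch if $\sum_{i\in A}W_{ij}>K\sqrt{|A|}$, and must stay if this sum is below $-K\sqrt{|A|}$. These sums are independent across $j$. So each response has probability at most $(1-\Phi(-K))^{|A|}$. ∎

### 2.1 Lower Bound of the Number of Rounds

The counting argument of [2] still applies. Once the games and the learner's coins are fixed, the learner has at most $2^{nT}$ possible outputs. There are $2^{n\log_2n-O(n\log\log n)}$ partitions. Hence success with probability $1/2$ requires $T\ge\log_2n-O(\log\log n)$.

## 3 Passive CSL with Gaussian Games

We show that a random game exposes a wrong partition at a rate proportional to how wrong it is.

**Definition 3.1.** Let $\mathcal S,\mathcal Q$ be partitions. Blocks $S\in\mathcal S$ and $Q\in\mathcal Q$ are **matched** if $\langle v_S,v_Q\rangle^2>1/2$. An agent is **settled** if it lies in the intersection of a matched pair. The number of unsettled agents is $d(\mathcal S,\mathcal Q)$.

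The intersection of a matched pair contains more than half of each block. So each block has at most one match.

**Lemma 3.1** (Chen, Dafnis and Paouris [11, Theorem 1]). *Let $X_1,\dots,X_m$ be jointly Gaussian vectors, each of them standard. Suppose their joint covariance is at most $\mathrm{diag}(p_1I,\dots,p_mI)$ in the semidefinite order. Then $\mathbb E\prod_a f_a(X_a)\le\prod_a(\mathbb Ef_a(X_a)^{p_a})^{1/p_a}$ for all measurable $f_a\ge0$.*

**Lemma 3.2.** *In a $\gamma$-diverse game, $\Pr[\mathcal O(\mathcal S)=\mathcal O(\mathcal Q)]\le e^{-\gamma d(\mathcal S,\mathcal Q)/6}$.*

*Proof.* Let $A$ range over the blocks of both partitions, counting common blocks twice. Let $\rho_A$ be the largest value of $\langle v_A,v_{A'}\rangle$ over blocks $A'$ of the other partition. Put $\eta_A=(1-\rho_A)/(1+\rho_A)$.

Condition on $b$. Then $R_A$ is a function of the standard Gaussian vector
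$$X_A=\big(\langle v_A,g_{\cdot,I}\rangle\big)_{\varnothing\ne I\subseteq A}.$$
A nonempty $I$ lies in at most one block of each partition. So the joint covariance splits into blocks of size at most two. A block of size two has off-diagonal entry $\langle v_S,v_Q\rangle\le\sqrt{\rho_S\rho_Q}$. Thus Lemma 3.1 applies with $p_A=1+\rho_A$.

Write $f_A(E)=\Pr[R_A=E\mid b]$. Summing over the common observation $F$ gives
$$\Pr[\mathcal O(\mathcal S)=\mathcal O(\mathcal Q)\mid b]\le\sum_{F\subseteq N}\prod_Af_A(F\cap A)^{1/p_A}\le\prod_A\Big(\sum_{E\subseteq A}f_A(E)^{1+\eta_A}\Big)^{1/2}.$$
The second step is Cauchy–Schwarz between the two partitions, using $2/p_A=1+\eta_A$.

Let $c_A=\sum_Ef_A(E)^2$. By Jensen's inequality, the inner sum is at most $c_A^{\eta_A}$. Diversity says $\mathbb Ec_A\le e^{-\gamma|A|}$, and the $c_A$ within one partition are independent. Averaging over $b$, with Cauchy–Schwarz and Jensen once more, gives the bound
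$$\exp\Big(-\frac\gamma2\sum_A\eta_A|A|\Big).$$

If $A$ is unmatched, then $\rho_A\le1/\sqrt2$ and $\eta_A>1/6$. If $A$ is matched to $A'$, then $\eta_A\ge(1-\rho_A^2)/4\ge|A\setminus A'|/(4|A|)$. In both cases $\eta_A|A|$ is at least one sixth of the number of unsettled agents in $A$. Summing over both partitions gives $\sum_A\eta_A|A|\ge d(\mathcal S,\mathcal Q)/3$. ∎

**Theorem 3.1.** *Fix any $\mathcal S^*$ and any $\gamma$-diverse distribution of games. After $T\ge\frac6\gamma\ln\frac{2n^2}\delta$ rounds, with probability at least $1-\delta$, the only partition consistent with the observations is $\mathcal S^*$.*

*Proof.* A partition $\mathcal Q$ groups the settled agents exactly as $\mathcal S^*$ does. To specify $\mathcal Q$, list the unsettled agents and give each a pointer into its block. The pointer goes to a settled member if there is one, and to the smallest member otherwise. So at most $n^{2d}$ partitions have $d(\mathcal S^*,\mathcal Q)=d$, and only $\mathcal S^*$ has $d=0$. By Lemma 3.2, the failure probability is at most $\sum_{d\ge1}(n^2e^{-\gamma T/6})^d\le\delta$. ∎

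## 4 Passive CSL with Efficient Learners

From now on the games are additive, so they have polynomial size. Let $w_j^t$ be column $j$ of the matrix $W$ in round $t$. Let $y_j^t=1$ if $j$ deviates and $y_j^t=-1$ otherwise. Writing $v_j=v_{[j]}$, we have
$$y_j^t=\operatorname{sign}\langle w_j^t,v_j\rangle.$$

With design, this class is easy. Setting $W_{jj}=-1$, $W_{ij}=2$ for $i$ in a set $L_j$, and all other entries to zero tests whether $L_j$ meets $[j]$. This is all that the simultaneous binary search of [2] needs.

Define $x_j^t=y_j^tw_j^t$. Given $\mathcal S^*$, these vectors are independent. Each is half-normal along $v_j$ and independently standard normal orthogonal to $v_j$. By the symmetry $w\mapsto-w$, the signs $y$ are uniform and independent of $(x,\mathcal S^*)$.

### 4.1 A Polynomial-time Algorithm

Let $\bar X$ have columns $\bar x_j=(\lambda T)^{-1}\sum_tx_j^t$. Its mean is $M=M_{\mathcal S^*}$, where $M_{\mathcal S}=\sum_{S\in\mathcal S}\sqrt{|S|}\,v_Sv_S^\top$.

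**Lemma 4.1.** *There is a constant $C_0$ such that, for any fixed orthogonal projection $\Pi$ of rank $r$, with probability at least $1-n^{-2}$,*
$$\max_{i,j}|\bar X_{ij}-M_{ij}|\le C_0\sqrt{\tfrac{\ln n}T},\quad\|\bar X-M\|_{\rm op}\le C_0\sqrt{\tfrac nT},\quad\max_j\|\Pi(\bar x_j-v_j)\|\le C_0\sqrt{\tfrac{r+\ln n}T}.$$

*Proof.* The columns are independent. The absolute value is $1$-Lipschitz, so Gaussian concentration gives $\mathbb Ee^{\langle u,\bar x_j-v_j\rangle}\le e^{\|u\|^2/T}$. Apply Chernoff's bound and take union bounds over, respectively, the entries, pairs from a $\frac14$-net of the unit sphere, and the columns together with a $\frac14$-net of the unit sphere in the range of $\Pi$. ∎

**Algorithm 1: Propose and Verify.** Use three batches of $T$ rounds, and set $\tau=40C_0\sqrt{n/T}$.

1. From batch 1, for every $j$ and $a$, propose the set of indices of the $a$ largest entries of $\bar x_j$.
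2. Let $\Pi$ project onto the left singular vectors of the batch 1 matrix $\bar X$ with singular value above $\tau$.
3. From batch 2, compute $z_j=\Pi\bar x_j$. For every $j$, propose $\{i:\langle z_i,z_j\rangle>1/2\}$.
4. Output each nonempty proposed set $A$ such that $y_j^t=\operatorname{sign}\langle w_j^t,v_A\rangle$ for all $j\in A$ and all $t$ in batch 3.

Intuitively, a small coalition is visible in a single column, while a large one is visible in the spectrum.

**Theorem 4.1.** *Let $T\ge C\ln n$. With probability $1-O(n^{-2})$, Algorithm 1 outputs only true coalitions, and it outputs every coalition $S$ with $T\ge C\min(|S|\ln n,\ n/|S|)$. In particular, $O(\sqrt{n\log n})$ rounds recover any $\mathcal S^*$ in polynomial time.*

*Proof.* If $T\ge C|S|\ln n$, the entrywise error is below $1/(2\sqrt{|S|})$, so Line 1 proposes $S$.

Suppose instead that $T\ge Cn/|S|$, so that $\sqrt{|S|}\ge15\tau$. We have $\|\bar X-M\|_{\rm op}\le\tau/2$, and the squared singular values of $M$ sum to $n$. By Weyl's inequality, $\Pi$ has rank at most $4n/\tau^2$. Lemma 4.1 for batch 2 then gives $\|z_i-\Pi v_i\|\le0.1$ for all $i$. Moreover,
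$$\sqrt{|S|}\,\|(I-\Pi)v_S\|=\|(I-\Pi)Mv_S\|\le3\tau/2,$$
so $\|\Pi v_S-v_S\|\le0.1$. For $j\in S$, it follows that $\langle z_i,z_j\rangle$ is within $0.31$ of $\langle v_i,v_S\rangle=\mathbb I[i\in S]$. So Line 3 proposes $S$.

True coalitions always pass Line 4. Let $A$ be any other set, and let $\theta_j$ be the angle between $v_A$ and $v_j$. For each $j\in A$ we have $\cos^2\theta_j\le|A|/(|A|+1)$. Hence $\sum_{j\in A}\theta_j\ge|A|/\sqrt{|A|+1}\ge1/\sqrt2$. The set passes with probability $\prod_{j\in A}(1-\theta_j/\pi)^T\le e^{-T/5}$. There are at most $2n^2$ proposals, and they are independent of batch 3. ∎

### 4.2 A Matching Low-degree Lower Bound

Let $n=ks$, and let $\mathcal S^*$ be a uniformly random partition into $k$ coalitions of size $s$. The task is to estimate $\chi=\mathbb I[2\in[1]]$. Fix a degree $D\ge1$. We first bound the derivatives of a polynomial by its norm.

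**Lemma 4.2.** *If $f(x)$ has degree at most $D$, then $\sum_{|\alpha|=m}\mathbb E(\partial^\alpha f)^2\le(12D^4)^m\,\mathbb Ef^2$.*

*Proof.* Let $q_0,q_1,\dots$ be the orthonormal polynomials of a half-normal variable $\xi$. For a polynomial $h$, integration by parts gives $\mathbb Eh'=\mathbb E[\xi h]-\lambda h(0)$. We use this three times.

- Taking $h=\xi q_a^2$ gives $\mathbb E[\xi^2q_a^2]=2a+1$.
- Taking $h=q_a^2$ gives $\lambda q_a(0)^2=\mathbb E[\xi q_a^2]\le\sqrt{2a+1}$.
- Taking $h=q_aq_b$ with $b<a\le D$ gives $|\mathbb E[q_a'q_b]|\le2\sqrt{2D+1}$.

So on polynomials of degree at most $D$, differentiation has squared operator norm at most $2D(D+1)(2D+1)\le12D^3$. For a normal variable, the squared norm is $D$.

Condition on $\mathcal S^*$ and rotate so that the coordinates of $x$ are independent normals and half-normals. Expand $f$ in the product orthonormal basis. Each basis element involves at most $D$ coordinates, so $\mathbb E\|\nabla f\|^2\le12D^4\,\mathbb Ef^2$. This inequality is rotation invariant. Iterate it and average over $\mathcal S^*$. ∎

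Next we express covariance with $\chi$ through derivatives. View a multi-index $\beta$ on the variables $z_{ij}^t$ as a multigraph with edges $\{i,j\}$. Let $p(\beta)$ be the probability that every edge lies within a coalition, and let $e_0=\{1,2\}$.

Given $\mathcal S^*$, the moment generating function of $x$ is $e^{\|z\|^2/2}\prod_{j,t}2\Phi(\langle z_j^t,v_j\rangle)$. Averaging the product, without and with the weight $\chi$, gives
$$\Psi(z)=\sum_\beta c_\beta s^{-|\beta|/2}p(\beta)z^\beta,\qquad\Psi_\chi(z)=\sum_\beta c_\beta s^{-|\beta|/2}p(\beta+e_0)z^\beta.$$
Here $c_\beta$ is the coefficient of $z^\beta$ in $\prod_{j,t}2\Phi(\sum_iz_{ij}^t)$. It is multiplicative over vertex-disjoint unions. The Taylor coefficients of $2\Phi$ have absolute value at most one, so $|c_\beta|\le|\beta|!$.

Define the formal power series $\sum_\alpha\kappa_\alpha z^\alpha=\Psi_\chi/\Psi$. The expectation of a polynomial is obtained by applying the moment generating function to it as a differential operator and evaluating at zero. These operators commute, so $\mathbb E[\chi f]=\sum_\alpha\kappa_\alpha\mathbb E\,\partial^\alpha f$. Since $\kappa_0=\mathbb E\chi$,
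$$\operatorname{Cov}(f,\chi)=\sum_{1\le|\alpha|\le D}\kappa_\alpha\,\mathbb E\,\partial^\alpha f.\tag{1}$$

**Lemma 4.3.** *Let $s\ge32D^2$ and $1\le|\alpha|=m\le D$. Suppose $\alpha+e_0$ has $\nu$ vertices and $r$ components. If some component is a single vertex, then $\kappa_\alpha=0$. In all cases,*
$$|\kappa_\alpha|\le(4D)^{4m}\,s^{-m/2}\,k^{-(\nu-r)}\,s^{-(r-1)}.$$

*Proof.* Set all variables outside the support of $\alpha$ to zero. This does not change $\kappa_\alpha$. A single-vertex component $\{i\}$ carries only loops. Its variables enter both series through the same factor $\prod_t2\Phi(z_{ii}^t/\sqrt s)$, which cancels. This proves the first claim.

For the second claim, we interpolate between independent and exactly balanced assignments. Let $V$ be the vertex set of $\alpha+e_0$. Let $\pi:V\to\{1,\dots,k\}\times\{1,\dots,s\}$ be a uniformly random map, whose first coordinate names a coalition. For complex parameters $\zeta_{ab}$, with $a<b$ in $V$, put
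$$\omega_\zeta=\prod_{b\in V}\Big(1-\sum_{a<b}\zeta_{ab}\,\mathbb I[\pi_a=\pi_b]\Big),\qquad p_\zeta(\beta)=\frac{\mathbb E\big[\omega_\zeta\,\mathbb I[\text{each edge of }\beta\text{ is within a coalition}]\big]}{\mathbb E\,\omega_\zeta}.$$
When all $\zeta_{ab}=1$, the weight $\omega_\zeta$ is the indicator that $\pi$ is injective, so $p_\zeta=p$. Define $\kappa_\alpha(\zeta)$ by using $p_\zeta$ in place of $p$. We show two properties of this function.

*(i) It is small when all $|\zeta_{ab}|\le R:=s/(32D^2)$.* Since $\nu\le4D$, we have $\sum|\zeta_{ab}|\le s/4$. Expanding $\omega_\zeta$ gives a sum over forests on $V$. In particular, $\mathbb E\omega_\zeta=\prod_b(1-\sum_{a<b}\zeta_{ab}/n)$, which has modulus at least $3/4$.

The second coordinates of $\pi$ agree along a forest with $\ell$ edges with probability $s^{-\ell}$, independently of the first coordinates. Let $\operatorname{rk}\beta$ be the number of edges in a spanning forest of $\beta$. Then
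$$|p_\zeta(\beta)|\le\tfrac43e^{1/4}k^{-\operatorname{rk}\beta}\le2k^{-\operatorname{rk}\beta}.$$

Expand $1/\Psi=\sum_\ell(1-\Psi)^\ell$. Then $\kappa_\alpha(\zeta)$ is a signed sum over decompositions $\alpha=\beta_0+\dots+\beta_\ell$ with $\beta_1,\dots,\beta_\ell\ne0$. There are at most $(m+1)^m$ of these. In each, the ranks of $\beta_0+e_0,\beta_1,\dots,\beta_\ell$ sum to at least $\nu-r$. Therefore
$$|\kappa_\alpha(\zeta)|\le(m+1)^mD^m2^{m+1}s^{-m/2}k^{-(\nu-r)}\le(8D^2)^ms^{-m/2}k^{-(\nu-r)}.$$

*(ii) Its Taylor series has no monomial of degree below $r-1$.* The pairs in such a monomial, together with $\alpha+e_0$, leave $V$ disconnected. Write $V=V_1\sqcup V_2$, with $1,2\in V_1$, $V_2\neq\varnothing$, and none of these pairs or edges crossing. Set the crossing $\zeta_{ab}$ to zero, which preserves the coefficient of the monomial.

Now $p_\zeta$ factors across the split. So $\Psi$ and $\Psi_\chi$ have the same factor on $V_2$, and their ratio involves no variable on $V_2$. Since $\alpha$ has an edge in $V_2$, we get $\kappa_\alpha(\zeta)=0$.

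Finally, set all $\zeta_{ab}$ equal to one complex variable. By (ii) and the Schwarz lemma, the value at $1$ is at most $R^{-(r-1)}$ times the bound in (i). The claim follows because $r-1\le m$. ∎

**Theorem 4.2.** *Suppose $1\le T\le\min(s,k)/(4D)^{14}$. Let $f$ be any estimator that has degree at most $D$ in the payoffs and depends arbitrarily on the observed bits. Then*
$$\mathbb E(f-\chi)^2\ge\operatorname{Var}\chi-k^{-2}=(1-O(1/k))\operatorname{Var}\chi.$$

So for $s=k=\sqrt n$ and $T\le n^{1/2-\varepsilon}$, even degree $n^{\varepsilon/14}/4$ does asymptotically no better than ignoring the data.

*Proof.* Substitute $w_j^t=y_j^tx_j^t$ and average $f$ over $y$. This gives a polynomial in $x$ of degree at most $D$, with the same covariance with $\chi$ and no larger variance. Subtract its mean.

Consider $\alpha$ with $|\alpha|=m$ and $\kappa_\alpha\ne0$. Every component has at least two vertices, and $\nu-r\le m+1$. Thus $0\le\nu-2r\le m$. By Lemma 4.3,
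$$n^{\nu-2}\kappa_\alpha^2\le(4D)^{8m}k^{-2}(s/k)^{\nu-2r}s^{-m}\le(4D)^{8m}k^{-2}\min(s,k)^{-m}.$$
There are at most $2m+1\le3^m$ values of $\nu$. For each, there are at most $n^{\nu-2}(16D^2T)^m$ choices of $\alpha$. Hence
$$(12D^4)^m\sum_{|\alpha|=m}\kappa_\alpha^2\le k^{-2}\Big(\frac{36D^4(4D)^{10}\,T}{\min(s,k)}\Big)^m\le k^{-2}4^{-m}.$$
By (1), Cauchy–Schwarz and Lemma 4.2, $|\operatorname{Cov}(f,\chi)|\le k^{-1}\sqrt{\operatorname{Var}f}$. This inequality then holds for the original estimator too. So $\operatorname{Var}(f-\chi)\ge\operatorname{Var}\chi-k^{-2}$. ∎

## 5 Passive CSL with Strategic Agents

Now let the agents play the additive games, choosing the signs $y_j^t$ arbitrarily after seeing all of them. Define $\bar X$ as before.

Compared with tossing coins, a coalition $S$ gains $\frac12\sum_t\sum_{j\in S}y_j^t\langle w_j^t,\mathbf 1_S\rangle$. Under best responses, the expected gain is $\lambda T|S|^{3/2}/2$. We measure behavior by the ratio of the two.

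**Definition 5.1.** The **efficiency** of the play under $\mathcal S$ is $e(\mathcal S)=\langle\bar X,M_{\mathcal S}\rangle/n$. It is the average of these ratios, weighted by coalition size. The **similarity** of matrices with columns $z_j$ and $z_j'$ is $\operatorname{sim}(Z,Z')=\frac1{2n}\sum_j\|z_j+z_j'\|$.

The similarity of $M_{\mathcal S}$ and $M_{\mathcal Q}$ is $1$ when $\mathcal S=\mathcal Q$. It tends to $1/\sqrt2$ for unrelated partitions, such as the rows and columns of a large grid.

**Lemma 5.1.** *Let $\mathcal K$ be a compact convex set of matrices whose columns have norm at most one. Let $w(\mathcal K)=\mathbb E\sup_{Z\in\mathcal K}\langle G,Z\rangle$ for a standard Gaussian matrix $G$. If $T\ge C\varepsilon^{-2}(1+w(\mathcal K)^2/n^2)$, then with probability at least $1-e^{-n}$, for every play and all $Z,Z'\in\mathcal K$,*
$$\langle\bar X,Z+Z'\rangle/(2n)\le\operatorname{sim}(Z,Z')+\varepsilon.$$

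*Proof.* Put $U=(Z+Z')/2\in\mathcal K$. For every play, $\langle\bar X,U\rangle\le(\lambda T)^{-1}\sum_{j,t}|\langle w_j^t,u_j\rangle|$. The right side has mean $\sum_j\|u_j\|$. Let $\Gamma$ be its largest excess over this mean for $U\in\mathcal K$.

Symmetrization and the contraction principle give $\mathbb E\Gamma\le2w(\mathcal K)/(\lambda\sqrt T)\le\varepsilon n/2$. As a function of the payoffs, $\Gamma$ is $\lambda^{-1}\sqrt{n/T}$-Lipschitz. Gaussian concentration gives $\Pr[\Gamma>\varepsilon n]\le e^{-n}$. ∎

We use two sets. The first, $\mathcal K_0$, is the convex hull of all $M_{\mathcal S}$. It has at most $n^n$ vertices, each of Frobenius norm $\sqrt n$. So $w(\mathcal K_0)\le n\sqrt{2\ln n}$.

For the second, let $s_0=\sqrt{n/\ln n}$. The set $\mathcal K_1$ consists of the sums $Z_1+Z_2$ whose columns have norm at most one, where $Z_1$ has entrywise $\ell_1$ norm at most $n\sqrt{s_0}$ and $Z_2$ has nuclear norm at most $n/\sqrt{s_0}$. Separating the blocks of size at most $s_0$ from the rest shows that $\mathcal K_1$ contains every $M_{\mathcal S}$. By norm duality,
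$$w(\mathcal K_1)\le n\sqrt{s_0}\cdot O(\sqrt{\ln n})+(n/\sqrt{s_0})\cdot2\sqrt n=O\big(n(n\ln n)^{1/4}\big).$$

**Algorithm 2: Most Profitable Explanation.**

1. Find $Z\in\mathcal K$ maximizing $\langle\bar X,Z\rangle$.
2. Take a maximal matching among the pairs with $\|z_i-z_j\|\in[0.4,1]$. Make its endpoints singletons.
3. Group the remaining agents by the relation $\|z_i-z_j\|<0.4$.

No remaining pair has distance in $[0.4,1]$, so the relation in Line 3 is transitive.

**Theorem 5.1.** *Let $\varepsilon\in(0,1)$ and $T\ge C\varepsilon^{-2}\ln n$. With probability at least $1-e^{-n}$, the following hold for every play and every $\mathcal S^*$.*

1. *Every partition $\mathcal Q$ satisfies $\min(e(\mathcal S^*),e(\mathcal Q))\le\operatorname{sim}(M_{\mathcal S^*},M_{\mathcal Q})+\varepsilon$.*
2. *The output of Algorithm 2 with $\mathcal K_0$ agrees with $\mathcal S^*$ after deleting at most $400(1-e(\mathcal S^*)+\varepsilon)n$ agents.*

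*If $T\ge C\varepsilon^{-2}\sqrt{n\ln n}$, then (2) is achieved in polynomial time with $\mathcal K_1$. The bound in (1) is sharp: for every $\mathcal S^*$ and $\mathcal Q$, some play makes both expected efficiencies equal to the similarity.*

*Proof.* Claim (1) follows from Lemma 5.1.

For (2), optimality of $Z$ and Lemma 5.1 give $\operatorname{sim}(Z,M)\ge e(\mathcal S^*)-\varepsilon$. The parallelogram law gives $\|z_j+v_j\|/2\le1-\|z_j-v_j\|^2/8$. Call $j$ bad if $\|z_j-v_j\|\ge0.2$. Then at most $200(1-e(\mathcal S^*)+\varepsilon)n$ agents are bad.

Two good agents are at distance below $0.4$ if they share a coalition, and above $\sqrt2-0.4>1$ otherwise. So every matching edge has a bad endpoint. Deleting the bad agents and their matching partners proves (2).

For $\mathcal K_1$, Line 1 is a semidefinite program. Its numerical error can be absorbed into $\varepsilon$.

For sharpness, let $v_j'$ be column $j$ of $M_{\mathcal Q}$, and play $y_j^t=\operatorname{sign}\langle w_j^t,v_j+v_j'\rangle$. Then $\mathbb E\bar x_j=(v_j+v_j')/\|v_j+v_j'\|$. Its inner product with each of $v_j$ and $v_j'$ is $\|v_j+v_j'\|/2$. ∎

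## 6 Conclusion and Future Work

A logarithmic number of undesigned games determines a coalition structure, and in additive games the agents cannot hide it without a proportionate loss of profit. The remaining obstacle for a passive platform is computational, and design removes it.

Two questions remain open. First, our hardness result for fully observed games covers low-degree estimators only. A reduction from a standard assumption in that model would be stronger. Second, our games have independent Gaussian components, and it would be useful to know which correlated market models behave in the same way.

## A Passive CSL with Private Payoffs

Here the own payoffs $W_{jj}$ have variance $\sigma^2$ and are hidden from the platform. The other entries are standard normal and visible, and the agents best respond. There is one coalition $A$, of size $s=\lfloor n^{1/2-\varepsilon}\rfloor$ for a fixed $\varepsilon\in(0,1/10)$. All other agents are singletons.

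The **hypergraph planted clique conjecture** [12] implies the following. No polynomial-time test distinguishes a uniformly random 3-uniform hypergraph on $2n$ vertices from one with a planted clique of size $2s$ with total error bounded below $1/2$.

We allow real arithmetic and sampling from explicit densities. The Gaussianization and cloning steps below come from [13, 14]. The idea of reversing the sign of a spike inside a reduction is due to [15], where it is done with inverse Wishart matrices.

**Lemma A.1.** *Let $\ln^2d\le T\le\sqrt d$. Let $\Sigma=I+\beta vv^\top$, where $v\in\mathbb R^d$ is a unit vector and $\beta\in[0,1]$. There is a polynomial-time map, independent of $v$ and $\beta$, that turns $2d$ samples of $\mathcal N(0,\Sigma)$ into $T$ samples of $\mathcal N(0,\Sigma^{-1})$, up to squared Hellinger distance $O(T/d)$. It is exact when $\beta=0$.*

*Proof.* Let the rows of $U$ be a uniformly random orthonormal basis of the orthogonal complement of $d-T$ samples. Let the rows of $Y$ be $d$ further samples, and put $B=UY^\top YU^\top$. Negate the off-diagonal entries of the Cholesky factor of $B$, and call the resulting Gram matrix $B'$. Output $(B')^{1/2}U$.

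By Bartlett's decomposition, $B\mapsto B'$ is an involution that preserves the standard Wishart law with $d$ degrees of freedom. This proves exactness for $\beta=0$.

Now let $\beta>0$, and write a target sample in polar form as well. In both the output and the target, the row space is $\Sigma^{-1/2}$ times a uniform subspace, and its basis is uniform. So $U$ has the same law in both.

Put $h=\beta\|Uv\|^2$ and $u=Uv/\|Uv\|$. The vector $u$ is uniform on the sphere and independent of $h$. Relative to a standard Gaussian matrix, the target has density proportional to $e^{-h\,u^\top Bu/2}$, where $B$ is its Gram matrix. Hence $U$ has density proportional to $(1+h)^{-d/2}$ relative to the uniform law. This decreases in $h$, so $h\le4T/d$ except with probability $e^{-\Omega(T)}$. Fix such an $h$.

Given $U$, the Gram matrices of the target and the output have the following densities relative to the standard Wishart law:
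$$\ell_-=(1+h)^{d/2}e^{-h\,u^\top Bu/2},\qquad\ell_+=(1+h)^{-d/2}e^{h\,u^\top B'u/(2+2h)}.$$
All norms below are over a standard Wishart $B$ and a uniform $u$. The squared $L^2$ norms of the two densities are $(1+\frac{h^2}{1+2h})^{d/2}$ and $(1-h^2)^{-d/2}$, which are $O(1)$. With $a=u^\top Bu-d$ and $a'=u^\top B'u-d$,
$$\Lambda:=\ln\frac{\ell_+}{\ell_-}=\frac h2(a+a')-\frac{h^2a'}{2(1+h)}+O(dh^3).$$

Let $J=(B+B')/2-dI$. Its diagonal entries are independent centered $\chi^2_d$ variables. Each off-diagonal entry is a sum of fewer than $T$ independent products of two independent standard normals. So $\operatorname{tr}J$ and $\|J\|_F$ both have $L^4$ norm $O(\sqrt{Td+T^3})=O(\sqrt{Td})$.

For fixed $J$, writing $u$ as a normalized Gaussian gives $\|u^\top Ju\|_4=O((|\operatorname{tr}J|+\|J\|_F)/T)$. Hence $\|a+a'\|_4=O(\sqrt{d/T})$. Also $\|a'\|_4=O(\sqrt d)$. Since $T^2\le d$, these give $\|\Lambda\|_4=O(\sqrt{T/d})$.

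Finally, $(\sqrt{\ell_+}-\sqrt{\ell_-})^2\le(\ell_++\ell_-)\Lambda^2/4$. Cauchy–Schwarz completes the proof. ∎

**Theorem A.1.** *For a suitable $\sigma^2=s\,n^{2\varepsilon+o(1)}$, the coalition $A$ can be recovered with high probability from $n^{2\varepsilon+o(1)}$ rounds. Under the hypergraph planted clique conjecture, no polynomial-time algorithm recovers it with probability $2/3$ from $\lfloor n^{1/2-\varepsilon}\rfloor$ rounds.*

*Proof.* For the upper bound, choose the $s$-set $E$ maximizing $\sum_t\sum_{i\ne j\in E}y_j^tW_{ij}^t$. Suppose $|A\setminus E|=q$. The score of $A$ minus that of $E$ has mean $\Omega(Tqs/\sqrt{s+\sigma^2})$, and it is subgaussian with variance proxy $O(Tqs)$. There are at most $n^{2q}$ such sets. So $T=C(1+\sigma^2/s)\ln n$ suffices.

For the lower bound, set $T=s$, $d=n-1$ and $\mu=1/\ln n$. Split the vertices of the hypergraph at random into halves $N$ and $N'$. With probability at least $1/(2s+1)$, the clique splits into $s$-sets $A\subseteq N$ and $A'\subseteq N'$. Assume that it does.

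*Step 1: Gaussian entries.* Let $\phi_\mu$ be the density of $\mathcal N(\mu,1)$. Consider each triple $\{i,j,l\}$ with $i,j\in N$ and $l\in N'$. Draw from $\phi_\mu$ if it is an edge, and from the density proportional to $(2\phi_0-\phi_\mu)_+$ otherwise. Outside the clique, the result is standard normal up to total variation $n^{-\omega(1)}$.

Split each draw $\xi$ into $(\xi\pm g)/\sqrt2$ with a fresh standard normal $g$. Give one copy to $i$ and one to $j$. Each $j\in N$ now has an independent $n\times d$ matrix
$$Z_j=a\,\mathbb I[j\in A]\,v_{A'}v^\top+G_j,\qquad v=v_{A\setminus\{j\}},\qquad a=\mu\sqrt{s(s-1)/2},$$
where $G_j$ is standard Gaussian.

*Step 2: Spiked samples.* Put $\beta=a^2/(6n)$ and $\theta=\beta/(1+\beta)$. For each $j$, draw $R\sim\chi_{2n}$, a uniform $2n\times n$ isometry $O$, and $b\sim\mathcal N(0,I_T)$. Let $L$ be the matrix obtained by stacking $(R\sqrt\beta/a)O$ on top of $(\sqrt\theta/(a\sqrt s))\,b\mathbf 1^\top$.

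Except with probability $e^{-\Omega(s)}$, we have $R^2\le4n$ and $\|b\|^2\le2s$, and so $\|L\|_{\rm op}\le1$. Form $LZ_j+(I-LL^\top)^{1/2}G'$ with fresh standard Gaussian $G'$.

For $j\in A$, the first $2n$ rows are samples of $\mathcal N(0,I+\beta vv^\top)$. Independently, the last $T$ rows are $H_t=\sqrt\theta\,b_tv+\mathcal N(0,I)$. For $j\notin A$, all rows are standard normal and independent of $b$.

*Step 3: Games.* Apply Lemma A.1 to the first block. For $j\in A$, this gives approximate samples $X_t\sim\mathcal N(0,I-\theta vv^\top)$. Output $w_j^t=(X_t+H_t)/\sqrt2$ and $y_j^t=\operatorname{sign}b_t$.

For $j\in A$ and exact samples, $w_j^t$ is standard normal and has covariance $\sqrt{\theta/2}\,v$ with $b_t$. This is the private-payoff model with
$$\sigma^2=(s-1)(2/\theta-1)=s\,n^{2\varepsilon+o(1)}.$$
For $j\notin A$, the bits are independent fair coins, as the model requires. Lemma A.1 is inexact only for the $s$ agents in $A$. Its total squared Hellinger error is therefore $O(s^2/n)=o(1)$.

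Run the learner for $n$ independent splits, and accept if some output is a clique of size $s$. In the planted case, some split is even with high probability, so the test accepts with probability at least $2/3-o(1)$. A uniformly random hypergraph has no such clique with high probability. The total error is at most $1/3+o(1)$, contradicting the conjecture. ∎

## B Multiple-bit CSL with Designed Auctions

Design gives efficient learning in logarithmically many rounds even in the most restrictive format of [2], second-price auctions with personalized reserves. The bound in [2] is $(1+\log_2n)(1+c)+1$ rounds, where $c$ is the size of the largest coalition. We use the same model: ties between bids are broken uniformly, a coalition may reallocate the item among its members, and an indifferent coalition does not deviate.

**Theorem B.1.** *A structure with $m$ coalitions can be learned from $1+\lceil\log_2m\rceil$ auctions.*

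*Proof.* The first query of [2, Lemma 4.2] reveals exactly one representative of each coalition. If $m=1$, stop.

Otherwise, choose a set $X$. Give value $1$ to its members and $0$ to all other agents. Set all reserves to $0$ and all specified bids to $1$. Every coalition faces an outside bid of $1$, so its best utility is zero.

A coalition that meets $X$ already has utility zero, and it does not deviate. A coalition that misses $X$ has negative expected utility. It reaches zero only if every member lowers its bid. So an agent stays exactly when its coalition meets $X$.

Now apply the bitwise search of [2]. Number the representatives from $0$ to $m-1$. For each binary digit, let $X$ be the set of representatives whose digit is $1$. Each agent's responses spell out the number of its representative. ∎
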